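\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
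\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ssat}{\Sigma_{\mathrm{sat}}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Controllability of Keplerian Motion with Low Thrust\\ in a Fixed Set of Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Chitour proved that an arbitrarily low thrust, free to point in every direction, can transfer a satellite between any two elliptic orbits lying above the atmosphere. We determine all the sets of control accelerations, fixed in the inertial frame and containing zero, for which this remains true. Time and fuel are not limited. If the satellite must only stay above the atmosphere, with negative energy and nonzero angular momentum, the motion is controllable if and only if the set spans $\R^3$. Thus an arbitrarily narrow cone of directions, or three on--off thrusters, suffices. We also give necessary and sufficient conditions for controllability with the osculating perigee kept above the atmosphere, and for controllability within every connected open set of elliptic orbits. For a circular cone of half-angle $\alpha$ they read $\cos\alpha\le\sqrt2-1$ and $\cos\alpha\le1/3$, respectively. Finally, we draw the consequences for the orbital insertion and de-orbit problems.
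\end{abstract}

\tableofcontents

\section{Introduction}

A satellite attracted only by a spherical Earth describes an ellipse when its energy is negative and its angular momentum is nonzero. Because this motion is periodic, a very small thrust can be applied over many revolutions and can produce a large change of orbit. The usual proofs of this fact assume that whatever the engine does, it can also undo. Some propulsion systems do not have this property. A solar sail is always pushed away from the Sun, and a satellite holding an inertial attitude can thrust only in the directions in which its engines are mounted. One then has to ask which sets of directions make the motion controllable.

For a thrust ranging over a ball, controllability in the elliptic domain follows from the results of Lobry and Bonnard on recurrent vector fields \cite{Lobry,Bonnard}; see Refs.\ \cite{CN,BCT}, the second of which also treats thrust along axes moving with the satellite. Chen and Chitour \cite{CC} added the constraint that the satellite remain above the atmosphere. They proved that the orbital transfer problem (OTP) is controllable for every positive maximum thrust, and that the osculating perigee can be kept above the atmosphere throughout the transfer. They also introduced limiting values of the thrust for the orbital insertion problem (OIP) and the de-orbit problem (DOP).

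The closest work on one-sided thrust is due to Caillau, Dell'Elce, Herasimenka and Pomet \cite{CDHP,HDCP}. By Theorem~11 of Ref.\ \cite{CDHP}, a system with periodic drift is controllable if, at every orbit, the first-order variations of the orbit positively span the tangent space of the manifold of orbits. In Ref.\ \cite{HDCP}, this condition is tested numerically for thrust in a circular cone, which gives a minimum cone angle depending on the orbit. The condition is sufficient only. For narrow cones it fails on an open set of orbits, and it leaves the OTP undecided.

In this paper, the OTP is solved for every set $U$ of control accelerations which is fixed in the inertial frame and contains zero. As in Ref.\ \cite{CC}, neither the transfer time nor the fuel is limited in advance. The answer depends on the region in which the trajectory must stay. It involves the linear span of $U$ and one number $\kappa(U)$, which equals $\cos\alpha$ if $U$ generates a circular cone of half-angle $\alpha\in(0,\pi/2]$. We prove the following.
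\begin{description}
\item[$1)$] With the satellite kept in the elliptic domain and above the atmosphere, the OTP is controllable if and only if $U$ spans $\R^3$ (Theorem~\ref{TH:A}).
\item[$2)$] The motion is controllable within every connected open set of elliptic orbits if and only if $U$ spans $\R^3$ and $\kappa(U)\le1/3$ (Theorem~\ref{TH:local}).
\item[$3)$] With the osculating orbit kept elliptic and its perigee kept above the atmosphere, the OTP is controllable if and only if $U$ spans $\R^3$ and $\kappa(U)\le\sqrt2-1$ (Theorem~\ref{TH:P}).
\end{description}
None of these conditions depends on the size of the thrust. The transfer result of Ref.\ \cite{CC} is the case of a ball, for which $\kappa=0$. For circular cones, we show that the sufficient condition of Ref.\ \cite{CDHP} holds exactly when $\alpha>\arccos(1/3)\approx70.53^\circ$, whereas the first result applies to every $\alpha>0$.

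The proofs use several classical tools: Krener's theorem \cite{Krener}, the enlargement of families of vector fields \cite{Jurdjevic,AS}, Bony's touching ball argument \cite{Bony}, and Lawden's primer vector \cite{Lawden}. The description of first-order obstructions by covectors comes from Refs.\ \cite{HDCP,CDHP}. The recurrence argument is that of Refs.\ \cite{Lobry,Bonnard}, but we apply it to the Kepler field plus a small constant force, i.e., to the Stark problem. It handles orbits of large angular momentum. The remaining work is to reach such orbits without violating the state constraint, and this turns out to be decided near parabolic orbits.

The paper is arranged as follows. Section~\ref{SE:Notation} describes the system, the manifold of orbits and the controlled problems. Section~\ref{SE:Controllability} proves the three theorems and then treats the OIP and the DOP. Two examples are given in Section~\ref{SE:Examples}, and Section~\ref{SE:Conclusion} concludes. Two computations are deferred to the Appendix.

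\section{Notations and definitions}\label{SE:Notation}

\subsection{Dynamics}

The unit of time is chosen so that the gravitational constant of the Earth equals $1$. In an inertial frame, the position $\br\ne0$, velocity $\bv$ and mass $m>0$ of the satellite satisfy
\[
\Ssat:\qquad \dot\br=\bv,\qquad \dot\bv=-\frac{\br}{|\br|^3}+\frac{\bt}{m},\qquad \dot m=-\beta|\bt|,\qquad \bt\in\cT,
\]
where $\beta\ge0$ is a constant and $\cT\subset\R^3$ is the set of available thrusts. We mostly work with the state $\bx=(\br,\bv)$ and the system
\[
\Sigma_U:\qquad \dot\bx=\ff_{\bu}(\bx):=\Big(\bv,\,-\frac{\br}{|\br|^3}+\bu\Big),\qquad \bu\in U.
\]
Throughout, $U$ is a subset of $\R^3$ with $0\in U$. It need not be convex, and it may be finite. Controls are measurable and bounded on compact intervals.

Write $\bar\bx=(\br,-\bv)$. If $\bx(t)$ is a trajectory of $\Sigma_U$ on $[0,T]$ with control $\bu(t)$, then $\bar\bx(T-t)$ is a trajectory with control $\bu(T-t)$. We call this property \emph{reversibility}.

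Let $K$ be the closed convex cone generated by $U$, and let
\[
K^*=\{\bl\in\R^3\mid \bl\cdot\bu\ge0\ \text{for all}\ \bu\in U\}
\]
be its dual cone. If $U$ spans $\R^3$, then $\conv U$ and $K$ have interior points, and $K^*$ contains no line. Moreover $\bl\cdot\bw>0$ for $\bl\in K^*\setminus\{0\}$ and $\bw\in\inter K$.

\begin{definition}[The number $\kappa$]
If $U$ spans $\R^3$, we set
\[
\kappa(U)=\sup\big\{\sin\tfrac12\angle(\bl,\bl')\ \big|\ \bl,\bl'\in\inter K^*\big\},
\]
and $\kappa(U)=0$ if $K^*$ has empty interior in $\R^3$.
\end{definition}

\noindent By a \emph{sector} we mean a closed convex cone in a plane, bounded by two rays. If $\inter K^*\ne\emptyset$, any two nonzero vectors of $K^*$ make an angle of at most $2\arcsin\kappa(U)$, because $\inter K^*$ is dense in $K^*$. If $0<k<\kappa(U)$, then by convexity $\inter K^*\cup\{0\}$ contains a sector of half-angle $\arcsin k$.

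\subsection{Orbits of the drift vector field}

The energy, the angular momentum and the eccentricity vector,
\[
E=\frac{|\bv|^2}2-\frac1{|\br|},\qquad \bh=\br\times\bv,\qquad \be=\bv\times\bh-\frac{\br}{|\br|},
\]
are first integrals of $\ff_0$. With $h=|\bh|$ and $e=|\be|$, one has $e^2=1+2Eh^2$. The periodic region is $\cP=\{\bx\mid \bh\ne0,\ E<0\}$. Oriented Keplerian conics form the five-dimensional manifold
\[
\cO=\{o=(\bh,\be)\in\R^6\mid \bh\ne0,\ \bh\cdot\be=0\}.
\]
The points with $e=1$ are the parabolas. The perigee distance $r_p=h^2/(1+e)$ is continuous on $\cO$, and smooth where $e>0$.

For $o\in\cO$, put $\bn=\bh/h$ and $J\by=\bn\times\by$. The map $\pi:\bx\mapsto(\bh,\be)$ makes $\cP$ a circle bundle over $\{e<1\}$, whose fibres are the periodic orbits of $\ff_0$. The fibre over $o$ is parametrized by the unit vectors $\bz\perp\bn$:
\begin{equation}\label{EQ:fibre}
\br=\frac{h^2}{\rho}\,\bz,\qquad \bv=\frac1h\,J(\bz+\be),\qquad \rho=1+\be\cdot\bz>0 .
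\end{equation}
Along a trajectory of $\Sigma_U$ in $\cP$ we have $\dot\bh=\br\times\bu$ and $\dot\be=\bu\times\bh+\bv\times(\br\times\bu)$, that is,
\begin{equation}\label{EQ:Gauss}
\rho\,\dot o=\big(h^2\,\bz\times\bu,\ \ \rho\,\bu\times\bh+h\,J(\bz+\be)\times(\bz\times\bu)\big).
\end{equation}

\subsection{Primer curves}

On $\cO$ one has $h\,\bn\cdot\dd\be=-\be\cdot\dd\bh$. Hence every covector at $o\in\cO$ can be written uniquely as $\xi=\ba\cdot\dd\bh+\bc\cdot\dd\be$ with $\ba\in\R^3$ and $\bc\perp\bn$.

\begin{definition}[Primer curve and monotone covector]
Put $\nu=\ba\cdot\bh+\bc\cdot\be$ and $\bb=hJ\ba$. The primer curve of $\xi$ is
\begin{equation}\label{EQ:primer}
\Lambda_\xi(\bz)=J\big[(1+\be\cdot\bz)\,\bc+(\bc\cdot\bz+\nu)\,\bz\big]+(\bb\cdot\bz)\,\bn,\qquad \bz\perp\bn,\quad |\bz|=1 .
\end{equation}
The covector $\xi$ is monotone if $\Lambda_\xi(\bz)\in K^*$ for every $\bz$.
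\end{definition}

\noindent This definition makes sense on all of $\cO$, parabolas included, and the monotone covectors form a closed subset of $T^*\cO$. The next lemma, proved in the Appendix, identifies $\Lambda_\xi$ with Lawden's primer vector up to a positive factor.

\begin{lemma}\label{LE:primer}
The curve $\Lambda_\xi$ vanishes identically only if $\xi=0$. Along a trajectory of $\Sigma_U$ in $\cP$, one has $\xi(\dot o)=(h/\rho)\,\Lambda_\xi(\bz)\cdot\bu$.
\end{lemma}

Suppose that $\bc\ne0$, and let $\hat\bc=\bc/|\bc|$. In the basis $(\hat\bc,J\hat\bc)$ of the orbital plane, write $\be=(e_1,e_2)$ and $\bz=(C,S)=(\cos\theta,\sin\theta)$. Put $D=\nu/|\bc|$ and $\bB=\bb/|\bc|$. The components of $\Lambda_\xi/|\bc|$ in the orthonormal basis $(J\hat\bc,-\hat\bc,\bn)$ are then
\begin{equation}\label{EQ:W}
W(\theta)=\big(1+C^2+(e_1+D)C+e_2S,\ \ (C+D)S,\ \ \bB\cdot\bz\big).
\end{equation}

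One family of covectors will occur repeatedly. At an orbit with $e>0$, let
\[
\zeta_s=s\,\dd e-(1-s)\,\dd r_p,\qquad 0\le s\le1 .
\]
Since $\dd r_p=2\bh\cdot\dd\bh/(1+e)-h^2\dd e/(1+e)^2$, its parameters are
\begin{equation}\label{EQ:zeta}
\bc=\gamma\,\frac{\be}{e},\qquad \gamma=s+\frac{(1-s)h^2}{(1+e)^2}>0,\qquad D=e-\frac{2(1-s)h^2}{(1+e)\gamma},\qquad \bB=0 .
\end{equation}
In particular $(e_1,e_2)=(e,0)$, and $D$ goes from $-2-e$ at $s=0$ to $e$ at $s=1$.

\subsection{Controlled problems}

Let $r_c>0$ be the radius of the top of the atmosphere. Following Ref.\ \cite{CC}, we use the admissible region and its stable and unstable parts,
\[
\cA=\{\bx\in\cP\mid |\br|>r_c\},\qquad \cP^+=\{\bx\in\cP\mid r_p>r_c\},\qquad \cP^-=\{\bx\in\cA\mid r_p<r_c\}.
\]
A trajectory of $\Ssat$ is \emph{admissible} if $\bx(t)\in\cA$ and $m(t)>0$ throughout. The OTP, the OIP and the DOP ask for an admissible trajectory from $\bx_i$ to $\bx_f$, where $(\bx_i,\bx_f)$ belongs to $\cP^+\times\cP^+$, $\cP^-\times\cP^+$ and $\cP^+\times\cP^-$, respectively.

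\begin{definition}[Controllability for OTP within a region]
Let $\Omega\subset\cP$ be open, and let $\Omega_0$ be the open set formed by the orbits of $\ff_0$ contained in $\Omega$. The system is controllable for OTP within $\Omega$ if, for all $\bx_i,\bx_f\in\Omega_0$, some trajectory lying in $\Omega$ goes from $\bx_i$ to $\bx_f$.
\end{definition}

\noindent For $\Omega=\cA$ and for $\Omega=\cP^+$, we have $\Omega_0=\cP^+$. A transfer within $\cP^+$ has the additional property that the satellite is safe if the engine stops at any moment.

\begin{definition}[Orbital region]
An orbital region is a set $\pi^{-1}(N)$, where $N$ is a connected open subset of $\{o\in\cO\mid e<1\}$.
\end{definition}

\noindent The pairs $(\bn,\be)$ with $e<1$ form a disc bundle over the sphere, which is connected. Taking $r_p$ or $h$ as the remaining coordinate, we see that $\cP^+$ and the sets $\{\bx\in\cP\mid h>H\}$ are orbital regions.

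\section{Controllability}\label{SE:Controllability}

Given an open set $\Omega\subset\cP$ and a point $\bx_i\in\Omega_0$, we call a point \emph{reachable} if a piecewise constant $U$-valued control steers $\bx_i$ to it within $\Omega$. We denote by $\cR$ the closure in $\Omega$ of the set of reachable points, and we put $R=\pi(\cR\cap\Omega_0)$. All the positive results for $\Sigma_U$ below are obtained with piecewise constant controls.

We use Krener's theorem in the following form (Ref.\ \cite{Krener}, or Chapter~8 of Ref.\ \cite{AS}). If a family of smooth vector fields on an open set $V$ generates a Lie algebra of full rank everywhere, then each $\bx\in V$ lies in the closure of the interior of the set reached from $\bx$, within $V$, by concatenating forward trajectories of the family. If $U$ spans $\R^3$, this applies to $\{\ff_{\bu}\}_{\bu\in U}$ and to $\{-\ff_{\bu}\}_{\bu\in U}$. Indeed $\ff_{\bu}-\ff_0=(0,\bu)$, and the bracket of this field with $\ff_0$ is $\pm(\bu,0)$.

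\begin{lemma}[Reachable sets]\label{LE:reach}
Assume that $U$ spans $\R^3$.
\begin{description}
\item[$1)$] The set $R$ is closed in $\pi(\Omega_0)$, and $\cR\cap\Omega_0=\pi^{-1}(R)$. For $\bu\in\conv U$, forward trajectories of $\ff_{\bu}$ in $\Omega$ do not leave $\cR$. For $\bu\in U$, forward trajectories of the constant field $(0,\bu)$ in $\Omega_0$ do not leave $\cR$.
\item[$2)$] The interior of $\cR$ is dense in $\cR$, and all its points are reachable.
\item[$3)$] If $F$ is smooth near $o\in R$ and $F|_R$ has a local minimum at $o$, then $\dd F(o)$ is monotone.
\item[$4)$] If a connected open set $N\subset\pi(\Omega_0)$ meets $R$ and is not contained in $R$, then there are $o\in N\cap R$ and $F$ as in $3)$ with $\dd F(o)\ne0$.
\end{description}
\end{lemma}

\begin{proof}
$1)$ By continuous dependence on the initial point, $\cR$ is forward invariant under $\ff_{\bu}$ for $\bu\in U$. By periodicity, $\cR\cap\Omega_0$ is therefore a union of orbits, and it is invariant under $-\ff_0$. This gives the first sentence. Next, the smooth vector fields on an open set whose forward flows preserve a given relatively closed subset form a convex cone, by the formula $e^{t(X+Y)}=\lim_j(e^{tX/j}e^{tY/j})^j$. Apply this to convex combinations of the $\ff_{\bu}$ in $\Omega$, and to $\ff_{\bu}+(-\ff_0)$ in $\Omega_0$.

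$2)$ Density follows from Krener's theorem at each reachable point. Let $\by\in\inter\cR$. By Krener's theorem in backward time, a nonempty open subset of $\inter\cR$ can be steered to $\by$ within $\inter\cR$. This open set contains a reachable point.

$3)$ Every point of $\pi^{-1}(o)$ lies in $\cR$. Starting there, apply a constant $\bu\in U$ for a short time. The right derivative of $F\circ\pi$ is nonnegative, so $\Lambda_{\dd F(o)}(\bz)\cdot\bu\ge0$ by Lemma~\ref{LE:primer}.

$4)$ The set $R$ has a boundary point in $N$. In a chart around it, take $o'\notin R$ close to that point, and let $o$ be a point of $R$ nearest to $o'$. The squared distance to $o'$ is the required function.
\end{proof}

\subsection{Controllability for OTP within $\cA$}

In the next two lemmas, $U$ spans $\R^3$ and $\Omega$ is either $\cA$ or $\cP^+$. Choose linearly independent unit vectors $\bw_1,\bw_2,\bw_3$, each a positive multiple of an interior point of $\conv U$. Then $\bw_j\in\inter K$, and $\eta\bw_j\in\conv U$ for all small $\eta>0$. Fix $H>0$ such that
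\begin{equation}\label{EQ:H}
h>H\quad\Longrightarrow\quad \max_j\,(\bh\cdot\bw_j)^2>2r_c ,
\end{equation}
and let $\cH=\{\bx\in\cP\mid h>H\}$. Since $r_p>h^2/2$ on $\cP$, we have $\cH\subset\cP^+$.

\begin{lemma}[Large angular momentum]\label{LE:hub}
If $\cR$ meets $\cH$, then every point of $\cH$ is reachable. If this happens for every $\bx_i\in\cP^+$, then $\Sigma_U$ is controllable for OTP within $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $\cR$ meets $\cH$ without containing it. By Lemma~\ref{LE:reach}, there are $o\in R\cap\pi(\cH)$ and a function $F$ such that $F|_R$ has a local minimum at $o$ and $\xi=\dd F(o)$ is nonzero and monotone. By Eq.~\eqref{EQ:H}, one of the $\bw_j$, which we call $\bw$, satisfies $(\bh\cdot\bw)^2>2r_c$ at $o$. Write the energy of $o$ as $-3/L$. Choose $\eta\in(0,L^{-2})$ with $\eta\bw\in\conv U$.

The flow $\varphi_t$ of $\ff_{\eta\bw}$ preserves Lebesgue measure, as well as the two functions $\bh\cdot\bw$ and $E_\eta=E-\eta\,\bw\cdot\br$. Consider the open set
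\[
\cS=\big\{\bx\ \big|\ 0<|\br|<L,\quad E_\eta<-2/L,\quad (\bh\cdot\bw)^2>2r_c\big\}.
\]
It contains $\pi^{-1}(o)$, on which $|\br|\le L/3$. On $\cS$ we have $E\le E_\eta+\eta L<0$ and $r_p>h^2/2>r_c$. Hence $\cS\subset\cP^+$. It follows that $r_c<|\br|<L$ and $|\bv|^2<2/r_c$ on $\cS$, so $\cS$ has finite measure. A trajectory of $\varphi_t$ starting in $\cS$ cannot reach $|\br|=L$ in either time direction, because there $E_\eta\ge-1/L-\eta L>-2/L$. Thus $\varphi_t$ is a diffeomorphism of $\cS$ for every $t\in\R$.

Let $Q=\cR\cap\cS$ and $t\ge0$. The set $\varphi_t(Q)$ is closed in $\cS$, is contained in $Q$, and has the same finite measure as $Q$. So the open set $\inter Q\setminus\varphi_t(Q)$ has measure zero, and is empty. Since $\inter Q$ is dense in $Q$, we get $\varphi_t(Q)=Q$. Therefore $Q$ is invariant for negative times as well.

For each $\bx\in\pi^{-1}(o)$, the function $t\mapsto F(\pi(\varphi_t(\bx)))$ consequently has a two-sided local minimum at $t=0$. By Lemma~\ref{LE:primer}, $\Lambda_\xi(\bz)\cdot\bw=0$ for every $\bz$. As $\Lambda_\xi(\bz)\in K^*$ and $\bw\in\inter K$, the curve $\Lambda_\xi$ vanishes identically, which contradicts $\xi\ne0$. Hence $\cH\subset\cR$, and the points of $\cH$ are reachable by Lemma~\ref{LE:reach}.

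For the last assertion, fix $\by\in\cH$. We can steer $\bx_i$ to $\by$, and $\bar\bx_f$ to $\bar\by\in\cH$. By reversibility, we can steer $\by$ to $\bx_f$.
\end{proof}

\noindent The next lemma shows that the perigee can be raised unless the orbit approaches a parabola.

\begin{lemma}[Raising the perigee]\label{LE:perigee}
Suppose that $\cR$ does not meet $\cH$. Then the closure $\overline R$ of $R$ in $\cO$ is compact. The maximum of $r_p$ on $\overline R$ is larger than $r_c$ and is attained only at parabolas.
\end{lemma}

\begin{proof}
On $R$ we have $r_c<r_p\le h^2\le H^2$ and $e<1$, so only the last claim needs proof. Suppose that the maximum is attained at $o$ with $e<1$. Then $o\in R$, because $R$ is closed in $\pi(\cP^+)$.

We may assume that $e>0$. Indeed, if $o$ is circular, take $\bu\in U\setminus\{0\}$ and a point $(\br,\bv)$ of this orbit with $\br\cdot\bu=0$ and $\bv\cdot\bu\ge0$. For small $t>0$, the state $(\br,\bv+t\bu)$ lies in $\cR\cap\cP^+$ by Lemma~\ref{LE:reach}. Its velocity is perpendicular to $\br$ and exceeds the circular speed. So it is the perigee of a noncircular orbit with the same $r_p$.

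By Lemma~\ref{LE:reach}, the covector $\zeta_0=-\dd r_p$ is monotone at $o$. Eqs.~\eqref{EQ:W} and \eqref{EQ:zeta} give
\[
W(\theta)=\big((1-C)^2,\ (C-2-e)S,\ 0\big).
\]
As $\theta\to0^\pm$, the vector $W(\theta)/|\theta|$ tends to $(0,\mp(1+e),0)$. Thus $K^*$ contains a line, a contradiction.
\end{proof}

\begin{theorem}\label{TH:A}
Let $0\in U\subset\R^3$. The system $\Sigma_U$ is controllable for OTP within $\cA$ if and only if $U$ spans $\R^3$.
\end{theorem}

\begin{proof}
If $U$ lies in a plane through the origin, a motion whose initial position and velocity lie in that plane never leaves it. So the condition is necessary.

Assume that $U$ contains a basis $\bu_1,\bu_2,\bu_3$. Choose $c_0>0$ such that $\max_j|\bu_j\cdot\bn|\ge c_0$ for all unit vectors $\bn$. Take $\Omega=\cA$, and suppose that $\cR$ does not meet $\cH$ for some $\bx_i\in\cP^+$. By Lemma~\ref{LE:perigee}, $R$ contains orbits whose apogee distance $\ell=h^2/(1-e)$ is arbitrarily large. The apogee $(\ell\bz,\bv_0)$ of such an orbit belongs to $\cR$, and $|\bv_0|\le H/\ell$. In the rest of the proof, $\bz$, $\bn$ and $J$ refer to this initial state, and the constants implied by $O(\cdot)$ do not depend on the orbit.

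Choose $\bu\in\{\bu_1,\bu_2,\bu_3\}$ with $|\bu\cdot\bn|\ge c_0$. Starting at the apogee, apply $\bu$ during the time $T=4H/(c_0\ell)$. As long as $|\br|\ge\ell/2$, the acceleration is $O(1)$. For large $\ell$, it follows that on all of $[0,T]$
\[
\bv=O(\ell^{-1}),\qquad \br=\ell\bz+O(\ell^{-2}),\qquad E=-\ell^{-1}+O(\ell^{-2}).
\]
In particular $|\br|>r_c$ and $E<0$. Furthermore $\bh(0)\cdot J\bz=0$, and
\[
\frac{\dd}{\dd t}\,\bh\cdot J\bz=(\br\times\bu)\cdot J\bz=-\ell\,\bu\cdot\bn+O(\ell^{-2}).
\]
Hence $h(t)\ge c_0\ell t/2$ on $[0,T]$. The angular momentum never vanishes, so the trajectory lies in $\cA$, and therefore in $\cR$. It ends in $\cH$, since $h(T)\ge2H$. This is a contradiction, and Lemma~\ref{LE:hub} completes the proof.
\end{proof}

\noindent The short burn at the apogee may bring the osculating perigee below $r_c$ for a moment. Theorem~\ref{TH:P} will show that, for narrow cones, leaving $\cP^+$ cannot always be avoided.

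\subsection{Controllability for OTP within every orbital region}

The key observation is that the even part of a primer curve does not depend on the eccentricity.

\begin{lemma}\label{LE:even}
Assume that $U$ spans $\R^3$, and let $\xi\ne0$ be a monotone covector at $o\in\cO$.
\begin{description}
\item[$1)$] The cone $K^*$ contains a sector of half-angle $\arcsin(1/3)$ lying in the plane of $o$.
\item[$2)$] If moreover $\inter K^*\ne\emptyset$ and $\kappa(U)\le1/3$, then $o$ is circular.
\end{description}
\end{lemma}

\begin{proof}
If $\bc=0$, then $\Lambda_\xi(-\bz)=-\Lambda_\xi(\bz)$. Since $K^*$ contains no line, this forces $\Lambda_\xi\equiv0$ and $\xi=0$. So $\bc\ne0$, and we use the coordinates of Eq.~\eqref{EQ:W}. By convexity, $K^*$ contains
\begin{equation}\label{EQ:even}
\tfrac12\big(W(\theta)+W(\theta+\pi)\big)=(1+C^2,\,CS,\,0)=\big(\tfrac32+\tfrac12\cos2\theta,\ \tfrac12\sin2\theta,\ 0\big).
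\end{equation}
This is a circle of radius $1/2$ whose centre is at distance $3/2$ from the origin. It generates the sector bounded by the unit vectors $\bl_\pm=\frac13(2\sqrt2,\pm1,0)$, which proves $1)$.

Under the assumptions of $2)$, since $\cos(2\arcsin\frac13)=\frac79$, every $\bl\in K^*$ satisfies
\[
\bl\cdot\bl_\mp\ge\tfrac79|\bl|\ge\tfrac79\,\bl\cdot\bl_\pm .
\]
The vector $\bl_\mp-\frac79\bl_\pm$ is a positive multiple of $(1,\mp2\sqrt2,0)$. Therefore, for both signs and all $\theta$,
\[
0\le W_1\mp2\sqrt2\,W_2=(\sqrt2\,C\mp S)^2+l_\pm(\theta),\qquad l_\pm=(e_1+D)C+(e_2\mp2\sqrt2\,D)S .
\]
Replacing $\theta$ by $\theta+\pi$ gives $|l_\pm|\le(\sqrt2\,C\mp S)^2$. So $l_\pm$ vanishes together with its derivative at some $\theta$, and both its coefficients are zero. Using the two signs, we obtain $D=e_2=e_1=0$.
\end{proof}

\begin{theorem}\label{TH:local}
Let $0\in U\subset\R^3$. The system $\Sigma_U$ is controllable for OTP within every orbital region if and only if $U$ spans $\R^3$ and $\kappa(U)\le1/3$.
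\end{theorem}

\begin{proof}
\emph{Sufficiency.} If $\inter K^*\ne\emptyset$, let $Z\subset\cO$ be the set of circular orbits. Otherwise $K^*$ lies in a plane, and we let $Z$ be the set of orbits in that plane. In both cases $Z$ is a closed submanifold of codimension two. By Lemma~\ref{LE:even}, there is no nonzero monotone covector outside $Z$.

Let $\Omega=\pi^{-1}(N)$ be an orbital region and $\bx_i\in\Omega$. The set $N\setminus Z$ is open, connected and dense in $N$. It meets $R$, because $R$ has interior points. By items $3)$ and $4)$ of Lemma~\ref{LE:reach}, it is contained in $R$. Hence $R=N$ and $\cR=\Omega$, and every point of $\Omega$ is reachable.

\emph{Necessity.} Since $\cP^+$ is an orbital region contained in $\cA$, the set $U$ must span $\R^3$ by Theorem~\ref{TH:A}. Suppose that $\kappa(U)>1/3$, and take a sector of half-angle $\arcsin(1/3)$ in $\inter K^*\cup\{0\}$. Let $o_*$ be a circular orbit, of any radius, in the plane of this sector. Choose a unit vector $\bc$ in that plane such that $J\bc$ bisects the sector, and put $G(o)=\bc\cdot\be$. The primer curve of $\dd G(o_*)$ is the circle in Eq.~\eqref{EQ:even}, a compact subset of $\inter K^*$. So $\dd G$ is monotone on a small connected open neighbourhood $N$ of $o_*$. The function $G$ is not constant on $N$, and by Lemma~\ref{LE:primer} it is nondecreasing along every trajectory in $\pi^{-1}(N)$. The system is thus not controllable within $\pi^{-1}(N)$.
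\end{proof}

\subsection{Controllability for OTP within $\cP^+$}

By Lemma~\ref{LE:perigee}, what remains is to understand the primer curves of parabolas. Put
\[
k=\sqrt2-1,\qquad \omega=\arcsin k .
\]
For $(e_1,e_2)=(\cos\phi,\sin\phi)$, let $\Delta(\phi,D,\bB)$ be the supremum of the angles between nonzero values of the curve $W$ in Eq.~\eqref{EQ:W}. The following lemma is proved in the Appendix.

\begin{lemma}[Primer curves of a parabola]\label{LE:parabola}
\leavevmode
\begin{description}
\item[$1)$] For $(\phi,D,\bB)=(0,k,0)$, the curve $W$ does not vanish. It lies in the sector of the plane $W_3=0$ with bisector $(1,0,0)$ and half-angle $\omega$.
\item[$2)$] If $\Delta(0,D,0)\le2\omega$, then $D=k$.
\item[$3)$] There are $c_1,c_2>0$ such that, for $(\phi,D,\bB)$ near $(0,k,0)$,
\[
\Delta(\phi,D,\bB)\ge2\omega+c_1\big(|\phi|+|D-k|\big)-c_2|\bB|^2 .
\]
\end{description}
\end{lemma}

\begin{theorem}\label{TH:P}
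Let $0\in U\subset\R^3$. The system $\Sigma_U$ is controllable for OTP within $\cP^+$ if and only if $U$ spans $\R^3$ and $\kappa(U)\le\sqrt2-1$.
\end{theorem}

\begin{proof}
\emph{Necessity.} By Theorem~\ref{TH:A}, $U$ must span $\R^3$. Suppose that $\kappa(U)>k$, and take a sector of half-angle $\omega$ in $\inter K^*\cup\{0\}$. In its plane, choose a parabola $o_*$ with $r_p=r_c$ such that $J\be$ bisects the sector. At $o_*$, the parameter $D$ in Eq.~\eqref{EQ:zeta} goes from $-3$ to $1$ as $s$ goes from $0$ to $1$. Fix $s\in(0,1)$ for which $D=k$, and put
\[
G=s\,e-(1-s)\,r_p .
\]
Since $e<1$ and $r_p>r_c$ on $\pi(\cP^+)$, we have $G<G(o_*)$ there.

By Lemma~\ref{LE:parabola}, the primer curve of $\dd G(o_*)$ is a compact subset of $\inter K^*$. Hence there are $c_3>0$ and a compact neighbourhood $N=\{o\in\cO\mid |o-o_*|\le\delta\}$ such that $\Lambda_{\dd G(o)}(\bz)\cdot\bu\ge c_3|\bu|$ for all $o\in N$, all $\bz$ and all $\bu\in U$. On the other hand, Eq.~\eqref{EQ:Gauss} bounds $\rho|\dot o|$ on $N$ by a constant times $|\bu|$. By Lemma~\ref{LE:primer}, there is $M>0$ such that every trajectory in $\cP$ satisfies
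\[
|\dot o|\le M\,\frac{\dd}{\dd t}G(o)\qquad\text{while }o\in N .
\]
For a trajectory in $\cP^+$, as long as $o$ has stayed in $N$, we deduce that
\[
|o(t)-o_*|\le|o(0)-o_*|+M\big(G(o_*)-G(o(0))\big).
\]
The right-hand side is smaller than $\delta$ if $o(0)\in\pi(\cP^+)$ is close enough to $o_*$. From such an orbit, no trajectory in $\cP^+$ leaves $\pi^{-1}(N)$. As $\pi(\cP^+)$ is unbounded, the system is not controllable within $\cP^+$.

\smallskip
\emph{Sufficiency.} If $\inter K^*=\emptyset$, Theorem~\ref{TH:local} applies. Otherwise, any two nonzero vectors of $K^*$ make an angle of at most $2\omega$. Take $\Omega=\cP^+$. By Lemma~\ref{LE:hub}, it is enough to derive a contradiction from the assumption that $\cR$ does not meet $\cH$.

Fix $\bw\in\inter K$. For $\varepsilon>0$, let $o_\varepsilon$ minimize
\[
F_\varepsilon=-r_p+\varepsilon\,\bw\cdot\be
\]
on the compact set $\overline R$. The term in $\varepsilon$ serves to settle the case $\kappa(U)=k$. Along a sequence $\varepsilon\to0$, the points $o_\varepsilon$ converge to a maximizer $o_*$ of $r_p$. By Lemma~\ref{LE:perigee}, $o_*$ is a parabola with $r_p>r_c$. We may thus assume that $r_p>r_c$ and $e>0$ at every $o_\varepsilon$.

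\emph{Step 1: a multiplier rule.} We claim that there is $s_\varepsilon\in[0,1]$, equal to zero unless $o_\varepsilon$ is a parabola, such that
\begin{equation}\label{EQ:xi}
\xi_\varepsilon=(1-s_\varepsilon)\,\dd F_\varepsilon+s_\varepsilon\,\dd e=\zeta_{s_\varepsilon}+(1-s_\varepsilon)\,\varepsilon\,\bw\cdot\dd\be
\end{equation}
is monotone at $o_\varepsilon$. We use the standard logarithmic barrier. The function $\Phi(o)=F_\varepsilon(o)+|o-o_\varepsilon|^2$ has $o_\varepsilon$ as its only minimizer on $\overline R$. For $\sigma>0$, the function $\Phi-\sigma\log(1-e)$ attains its minimum on $\overline R\cap\{e<1\}$ at some point $o^\sigma$. For every $o\in R$,
\[
\Phi(o^\sigma)\le\Phi(o)-\sigma\log(1-e(o)).
\]
Hence $\limsup_{\sigma\to0}\Phi(o^\sigma)\le\inf_R\Phi=\Phi(o_\varepsilon)$, and so $o^\sigma\to o_\varepsilon$. For small $\sigma$, the point $o^\sigma$ satisfies $r_p>r_c$ and $0<e<1$, and thus belongs to $R$. By Lemma~\ref{LE:reach}, the covector $(1-s)\,\dd\Phi+s\,\dd e$ is monotone at $o^\sigma$ for $s=\sigma/(\sigma+1-e(o^\sigma))$. The claim follows by letting $\sigma\to0$ along a sequence for which $s$ converges.

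\emph{Step 2: the limit $\varepsilon\to0$.} Passing to a subsequence, let $s_\varepsilon\to s_*$. Then $\zeta_{s_*}$ is monotone at $o_*$. For this covector $\phi=0$ and $\bB=0$, so $D=k$ by item $2)$ of Lemma~\ref{LE:parabola}. Since $k$ is neither $-3$ nor $1$, we have $0<s_*<1$. Consequently $s_\varepsilon>0$ for small $\varepsilon$, and $o_\varepsilon$ is a parabola. Moreover, the value $W(0)=(2+\sqrt2,0,0)$ shows that $J\be\in K^*$ at $o_*$. Hence $\bw\cdot J\be>0$ at $o_*$.

\emph{Step 3: the contradiction.} By Eqs.~\eqref{EQ:zeta} and \eqref{EQ:xi}, the parameters of $\xi_\varepsilon$ at the parabola $o_\varepsilon$ satisfy
\[
\bc_\varepsilon=\gamma_\varepsilon\,\be+(1-s_\varepsilon)\,\varepsilon\,\big(\bw-(\bw\cdot\bn)\bn\big),\qquad \bB_\varepsilon=O(\varepsilon),\qquad D_\varepsilon\to k ,
\]
where $\gamma_\varepsilon$ has a positive limit. The angle $\phi_\varepsilon$ from $\bc_\varepsilon$ to $\be$ therefore tends to zero, and
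\[
|\sin\phi_\varepsilon|=\frac{(1-s_\varepsilon)\,\varepsilon\,|\bw\cdot J\be|}{|\bc_\varepsilon|}\ge c_4\,\varepsilon
\]
for some $c_4>0$ and all small $\varepsilon$, by Step 2. Item $3)$ of Lemma~\ref{LE:parabola} now gives
\[
\Delta(\phi_\varepsilon,D_\varepsilon,\bB_\varepsilon)\ge2\omega+c_1c_4\,\varepsilon-O(\varepsilon^2)>2\omega .
\]
This is impossible, because the primer curve of $\xi_\varepsilon$ lies in $K^*$.
\end{proof}

\noindent We return to the system with variable mass by the substitution used in Lemma~1 of Ref.\ \cite{CC}.

\begin{corollary}\label{CO:mass}
Let $\beta\ge0$ and $m_i>0$. Assume that $\cT$ is nonempty and that the thrust can be throttled, i.e., $t\cT\subset\cT$ for $0\le t\le1$. Then Theorems~\ref{TH:A}, \ref{TH:local} and \ref{TH:P} hold for $\Ssat$, with $\cT$ in place of $U$, initial mass $m_i$ and free positive final mass.
\end{corollary}

\begin{proof}
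Given a trajectory of $\Sigma_U$ with $U=\cT/m_i$, set $m(t)=m_i\exp(-\beta\int_0^t|\bu|)$ and $\bt=m\bu$. Then $0<m\le m_i$ and $\bt\in\cT$, so we obtain a trajectory of $\Ssat$ with the same $\bx(t)$. Conversely, a trajectory of $\Ssat$ with positive mass is a trajectory of $\Sigma_K$, where $K$ is the closed convex cone generated by $\cT$. The sets $\cT/m_i$, $\cT$ and $K$ have the same span and the same dual cone.
\end{proof}

\subsection{Controllability for OIP}

In this subsection and the next, $K$ is a closed convex cone with nonempty interior, and $\cT=\{\bt\in K\mid|\bt|\le\tau\}$ with $\tau>0$. The case $K=\R^3$ of the following result is Corollary~2 of Ref.\ \cite{CC}.

\begin{corollary}\label{CO:OIP}
For $\bx_i\in\cP^-$ and $m_i>0$, there is a limiting value $\tau^*(\bx_i,m_i)\in(0,+\infty]$ such that:
\begin{description}
\item[$1)$] if $\tau>\tau^*$, every point of $\cP^+$ can be reached from $(\bx_i,m_i)$ by an admissible trajectory;
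\item[$2)$] if $\tau\le\tau^*$, no point of $\cP^+$ can be so reached.
\end{description}
The limiting value is finite for every $\bx_i\in\cP^-$ if and only if $K=\R^3$.
\end{corollary}

\begin{proof}
Let $I$ be the set of $\tau>0$ for which some admissible trajectory reaches $\cP^+$. If $\tau\in I$, all larger values belong to $I$. So do slightly smaller ones: since $\cA$ and $\cP^+$ are open, a successful control remains successful when multiplied by a constant close to $1$.

The free motion from $\bx_i$ satisfies $|\br(t_0)|<r_c$ at some time $t_0$. For small $\tau$, every controlled motion is uniformly close to it on $[0,t_0]$, and so leaves $\cA$ before reaching $\cP^+$. Thus $I=(\tau^*,+\infty)$ with $\tau^*>0$, where $\tau^*=+\infty$ if $I$ is empty. Together with Corollary~\ref{CO:mass}, this proves $1)$ and $2)$.

By the substitution $\bt=m\bu$, the value $\tau^*$ is finite exactly when a bounded $K$-valued acceleration steers $\bx_i$ to $\cP^+$ within $\cA$. Let $K=\R^3$, and let $\bv_c=J\br_i/|\br_i|^{3/2}$ be the circular velocity at $\br_i$. Apply $\bu=(\bv_c-\bv_i)/T$ on $[0,T]$. As $T\to0$, the trajectory tends uniformly to the segment from $(\br_i,\bv_i)$ to $(\br_i,\bv_c)$, which lies in $\cA$ and ends in $\cP^+$. So $\tau^*$ is finite.

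If $K\ne\R^3$, take a unit vector $\bw$ with $\bw\cdot\bu\le0$ on $K$. Fix $\bv_i$ not parallel to $\bw$, with $|\bv_i|^2<1/r_c$ and $\bv_i\cdot\bw=-v_0<0$. Let $\br_i=(r_c+\eta)\bw$. For small $\eta>0$ we have $\bx_i\in\cP^-$. In $\cA$ the speed is less than $V=\sqrt{2/r_c}$. For $t\le r_c/V$, a trajectory in $\cA$ therefore satisfies $\br\cdot\bw>0$, hence $\ddot\br\cdot\bw\le0$, hence
\[
|\br(t)|^2\le(r_c+\eta-v_0t)^2+V^2t^2 .
\]
Choosing first $t$ and then $\eta$ small makes the right-hand side less than $r_c^2$. So no trajectory from $\bx_i$ stays in $\cA$ forever. In particular, none reaches $\cP^+$ within $\cA$, since it could then coast forever.
\end{proof}

\subsection{Controllability for DOP}

\begin{corollary}\label{CO:DOP}
Let $\bx_i\in\cP^+$, $\bx_f\in\cP^-$, $m_i>0$ and $\tau^*=\tau^*(\bar\bx_f,m_i)$.
\begin{description}
\item[$1)$] If $\beta=0$, the DOP has a solution if and only if $\tau>\tau^*$.
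\item[$2)$] If $\beta>0$ and the final mass is only required to be positive, the DOP has a solution for every $\tau>0$ when $\tau^*$ is finite, and for no $\tau$ otherwise.
\end{description}
\end{corollary}

\begin{proof}
Item $1)$ follows from Corollary~\ref{CO:OIP} by reversibility. For the same reason, $\tau^*$ is finite exactly when a $K$-valued acceleration, bounded by some $M>0$, steers some $\by\in\cP^+$ to $\bx_f$ within $\cA$. This gives the negative part of $2)$.

Suppose that such an acceleration exists, and let $\tau>0$. By Theorem~\ref{TH:A} with $U=\cT/m_i$, we can steer $\bx_i$ to $\by$, and then go from $\by$ to a different orbit and back to $\by$. Each repetition of this loop multiplies the mass by the same factor, smaller than $1$. After finitely many repetitions we have $m\le\tau/M$, and the final arc is feasible.
\end{proof}

\begin{remark}
For $\beta>0$, a positive limiting thrust for the DOP, as in Corollary~3 of Ref.\ \cite{CC}, therefore presupposes a prescribed lower bound on the mass.
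\end{remark}

\section{Examples}\label{SE:Examples}

\subsection{A circular cone}

Suppose that $U$ generates a circular cone of half-angle $\alpha\in(0,\pi/2)$. This is the model of a non-ideal solar sail in Ref.\ \cite{HDCP}, where eclipses and the motion of the Sun are neglected. The dual cone has half-angle $\pi/2-\alpha$, so $\kappa(U)=\cos\alpha$. Whatever the size of the thrust, the three theorems read as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Controllability for OTP & Necessary and sufficient condition\\
\hline
within $\cA$ & $\alpha>0$\\
within $\cP^+$ & $\alpha\ge\arccos(\sqrt2-1)\approx65.53^\circ$\\
within every orbital region & $\alpha\ge\arccos(1/3)\approx70.53^\circ$\\
\hline
\end{tabular}
\end{center}

By Lemma~\ref{LE:primer} and separation of convex cones, the hypothesis of Theorem~11 of Ref.\ \cite{CDHP} says that no ellipse carries a nonzero monotone covector. By Lemma~\ref{LE:even}, it holds if $\cos\alpha<1/3$. If $\cos\alpha\ge1/3$, it fails at every circular orbit whose plane contains the axis of the cone, because the circle in Eq.~\eqref{EQ:even} is a primer curve of such an orbit. Thus $\arccos(1/3)$ is the exact maximum, over all ellipses, of the cone angle needed for first-order controllability.

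\subsection{Three and four on--off thrusters}

Let $U=\{0,\bu_1,\bu_2,\bu_3\}$, where the $\bu_j$ are linearly independent and as small as one likes. By Theorem~\ref{TH:A}, every transfer can be made within $\cA$ by finitely many burns, with one thruster firing at a time. Two thrusters never suffice. If the $\bu_j$ are orthogonal, then $K^*$ is an octant and $\kappa(U)=1/\sqrt2>\sqrt2-1$. In that case, some transfers must leave $\cP^+$.

Now add a fourth thruster $-\bu_1$ to these three orthogonal ones. Then $K^*$ is a quarter of a plane and $\kappa(U)=0$. The system is controllable within every orbital region, although the first-order condition still fails at the circular orbits perpendicular to $\bu_1$.

\section{Conclusion}\label{SE:Conclusion}

For control sets fixed in the inertial frame and containing zero, we have characterized the controllability of orbital transfers under three kinds of state constraint. In the admissible region $\cA$, the only obstruction is that the set lie in a plane. In the stable region $\cP^+$, the only further obstruction comes from nearly parabolic orbits grazing the atmosphere, and it occurs exactly when $\kappa>\sqrt2-1$. In arbitrary orbital regions, an obstruction appears near circular orbits as soon as $\kappa>1/3$. The proofs give no estimate of the time or of the fuel, and the transfers obtained for narrow cones may pass very far from the Earth. Such estimates, and control sets which move with the Sun, are not treated here.

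\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{LE:primer}]
For $\bc,\by\perp\bn$ one has $\bc\times J\by=(\bc\cdot\by)\,\bn$. Hence
\begin{align*}
\ba\cdot(\bz\times\bu)&=(\ba\times\bz)\cdot\bu=\big[(\ba\cdot\bn)\,J\bz+(J\ba\cdot\bz)\,\bn\big]\cdot\bu,\\
\bc\cdot(\bu\times\bh)&=h\,J\bc\cdot\bu,\\
\bc\cdot\big(J(\bz+\be)\times(\bz\times\bu)\big)&=\big(\bc\cdot(\bz+\be)\big)\,J\bz\cdot\bu .
\end{align*}
Substituting in Eq.~\eqref{EQ:Gauss} gives $\rho\,\xi(\dot o)=h\,\Lambda_\xi(\bz)\cdot\bu$.

If $\Lambda_\xi\equiv0$, its even part $J[\bc+(\bc\cdot\bz)\bz]$ vanishes, so $\bc=0$. Then Eq.~\eqref{EQ:primer} gives $\nu=0$ and $\bb=0$, that is, $\ba=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LE:parabola}]
We have $1+k=\sqrt2$ and $1-k=\sqrt2\,k$. Put $q=\sqrt k$ and $p=\cot\omega=\sqrt2/q$, and write $t=D-k$. For $\phi=0$, expanding the square and using $S^2=1-C^2$ gives the identity
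\begin{equation}\label{EQ:square}
W_1-p\,W_2=\frac{(k+C-qS)^2}{\sqrt2\,k}+t\,(C-pS).
\end{equation}
The lines $k+C=qS$ and $C=pS$ cross at $(C,S)=(-\sqrt2\,k,-kq)$, whose squared norm is $k^2(2+k)=k<1$. So the first line meets the unit circle at two points $(C_j,S_j)=(\cos\theta_j,\sin\theta_j)$, $j=1,2$, which lie on opposite sides of the second line. Since $C_j=qS_j-k$, the numbers $S_1$ and $S_2$ are distinct and nonzero. Thus
\[
g_j=\frac{C_j-pS_j}{S_j^2}\qquad\text{satisfy}\qquad g_1g_2<0 .
\]

$1)$ For $\phi=0$, the function $W_1$ is even in $\theta$ and $W_2$ is odd. If also $t=0$, Eq.~\eqref{EQ:square} gives $W_1\ge p|W_2|$, and $W_1=1+\sqrt2\,C+C^2\ge1/2$.

$2)$ Suppose that $\Delta(0,D,0)\le2\omega$. The vectors $W(\theta)$ and $W(-\theta)$ are mirror images in the first axis. So each nonzero $W(\theta)$ makes an angle of at most $\omega$ with $(1,0,0)$ or with $(-1,0,0)$. The first alternative holds for $W(\pi/2)=(1,D,0)$. It then holds for all $\theta$, because $\pi-2\omega>2\omega$. Hence $W_1-pW_2\ge0$ everywhere. Evaluating Eq.~\eqref{EQ:square} at $\theta_1$ and $\theta_2$ gives $tg_1\ge0$ and $tg_2\ge0$, so $t=0$.

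$3)$ For $(\phi,t)$ near $(0,0)$, Eqs.~\eqref{EQ:W} and \eqref{EQ:square} give, at $\theta=\theta_j$,
\[
W_1-p\,W_2=S_j\,\phi+g_jS_j^2\,t+O(\phi^2),\qquad W_2=qS_j^2+tS_j>0 .
\]
Let $\psi_j(\phi,t)\in(0,\pi)$ be the polar angle of $(W_1,W_2)$ at $\theta_j$. Since $\cot\psi_j=W_1/W_2$ and $\sin^2\omega=k^2$, we get
\[
\psi_j(\phi,t)=\omega-\frac{k^2}{q}\Big(\frac{\phi}{S_j}+g_jt\Big)+O(\phi^2+t^2).
\]
By symmetry, the polar angle at $-\theta_j$ is $-\psi_j(-\phi,t)$. For $i,j\in\{1,2\}$, the angle between $W(\theta_i)$ and $W(-\theta_j)$ is a smooth function of $(\phi,t,\bB)$ near the origin, and it is even in $\bB$. It therefore equals $2\omega+L_{ij}(\phi,t)+O(\phi^2+t^2+|\bB|^2)$, where
\[
L_{ij}(\phi,t)=-\frac{k^2}{q}\Big[\Big(\frac1{S_i}-\frac1{S_j}\Big)\phi+(g_i+g_j)\,t\Big].
\]
If $t\ne0$, one of $L_{11}$ and $L_{22}$ is positive, because $g_1g_2<0$. If $t=0$ and $\phi\ne0$, one of $L_{12}$ and $L_{21}$ is positive, because $S_1\ne S_2$. By homogeneity and compactness, $\max_{i,j}L_{ij}\ge2c_1(|\phi|+|t|)$ for some $c_1>0$. Near the origin, half of this bound absorbs the terms in $\phi^2+t^2$, which proves $3)$.
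\end{proof}

\end{document}
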